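# A Short Convergence Proof for FedSPD

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSPD, due to Lin, Yağan and Joe-Wong, trains one model per data cluster over a network with no server. Its convergence theorem was derived from a multi-round consensus recursion and several imported lemmas. We give a short, self-contained proof. The main idea is that the disagreement among clients is the midpoint of two simpler processes: one takes no gradient steps, and the other takes steps twice as long. The theorem then follows from a single telescoping sum. Under the theorem's unbiasedness hypothesis, we obtain the stated rate with an absolute constant for all small target errors. For larger target errors, the constant depends only on the fraction of clients that train the cluster. We also treat gradients biased by clustering mistakes. Two examples show that the theorem is false if it is read as covering such bias, or as uniform in both that fraction and the target error.

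## 1 Introduction

In **decentralized federated learning**, clients train models on their own data and average them with their neighbors. **FedSPD** (Lin, Yağan and Joe-Wong, 2025; henceforth LYJ) personalizes this process by viewing each local dataset as a mixture of $S$ clusters. A client works on only one cluster per round. The main result of LYJ, their Theorem 5.11, bounds the number of rounds until the average model of a cluster is $\epsilon$-accurate.

Any proof faces three **technical challenges**. Only some clients update a given cluster in a round, and some may do so very rarely. Communication is guaranteed to reduce disagreement only in expectation over a block of rounds. Finally, the mixing matrices depend on earlier samples, because the current models determine which clusters are selected. Our **contributions** are the following.

- We give a **midpoint argument** that bounds the consensus distance by a one-step scalar recursion (Theorem 2). The mixing matrices need not be independent of the samples.
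- We **prove the convergence theorem** from this bound and one descent inequality (Theorem 3 and Corollary 4), without invoking any outside lemma. The rate is explicit and needs no bound on the gradients or the iterates.
- We **settle how the theorem must be read**. Its unbiasedness hypothesis must apply to the gradients that clients actually use. Its $\tilde{\mathcal O}$ must either refer to small $\epsilon$ or hide a dependence on the fraction of active clients. We prove the theorem under these readings and refute the stronger ones.

Section 2 discusses earlier work, and Sections 3 and 4 describe the model and the algorithm. Section 5 states the results, Section 6 gives the counterexamples, and Section 7 concludes. Appendix A contains the complete proof.

## 2 Related Work

**Decentralized SGD.** The closest earlier analysis is that of Koloskova et al. (2020). We take from it the block consensus assumption and the split into a descent estimate and a consensus estimate. Even et al. (2023) allow arbitrary sets of active clients, for convex and non-convex objectives. When all clients share a convex objective and step in every round, Jensen's inequality makes a consensus estimate unnecessary (Woodworth et al., 2020; Takezawa et al., 2026). That shortcut does not give the theorem of LYJ, in which a rarely active client may have to learn almost entirely from its neighbors.

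**Lyapunov methods.** Potentials that combine optimization error and disagreement appear in Vogels et al. (2022), among others. For gradient tracking, Alghunaim (2026) turns block contraction into one-step contraction by building a norm from all future mixing matrices, which are assumed deterministic. Our midpoint argument serves the same purpose for sample-dependent matrices, and we have not seen it elsewhere. Our other ingredients are standard: the smooth convex inequalities of Nesterov (2004), the geometric weights of Stich (2019), and the treatment of gradient bias as an error floor (Ajalloeian and Stich, 2020).

**Comparison with the original proof.** LYJ expand the iterates as sums of matrix products and bound each consensus distance by a sum of earlier ones. They resolve this recursion with two sequence lemmas quoted from Koloskova et al. (2020), and they quote a misclassification lemma from Ghosh et al. (2020). We need none of these steps. Besides the midpoint argument, the saving comes from keeping a negative squared-gradient term in the descent inequality. That term directly cancels the disagreement created by the gradient steps.

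## 3 Problem Formulation

There are $N$ clients and $S$ clusters. Fix one cluster, with risk $f$ and minimizer $\mathbf c^\star$. In round $t$, client $i$ holds an estimate $\mathbf c_i^t$ of $\mathbf c^\star$. These estimates are the rows of $\mathbf C^t$, and their average is $\bar{\mathbf c}^t$. The matrix $\bar{\mathbf C}^t$ has every row equal to $\bar{\mathbf c}^t$. For a matrix with rows $\mathbf x_1,\dots,\mathbf x_N$, write $\|\mathbf X\|_N^2=\frac1N\sum_i\|\mathbf x_i\|^2$.

| Name | Notation |
|---|---|
| Clients that train the cluster in round $t$ | $A_t$, of size $n$ |
| Active fraction | $q=n/N$ |
| Learning rate and effective learning rate | $\eta$ and $\gamma=q\eta$ |
| Distance to the optimum | $d_t=\mathbb E\lVert\bar{\mathbf c}^t-\mathbf c^\star\rVert^2$ |
| Excess risk | $e_t=\mathbb E f(\bar{\mathbf c}^t)-f(\mathbf c^\star)$ |
| Consensus distance | $D_t=\mathbb E\lVert\mathbf C^t-\bar{\mathbf C}^t\rVert_N^2$ |
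| Initial error | $\Delta=d_0+D_0<\infty$ |

*Table 1: Notation. For balanced clusters, $q\approx 1/S$.*

## 4 The FedSPD Algorithm

As in the analysis of LYJ, there is one local update per round.

**Step 1: Local training.** Each client picks a cluster with probability equal to the share of its data assigned to that cluster. It takes a stochastic gradient step on that cluster's model.

**Steps 2 and 3: Exchange and averaging.** Neighbors that picked the same cluster average their models for it.

**Step 4: Data clustering.** Each data point is reassigned to the cluster whose model gives it the smallest loss.

For the fixed cluster, a round therefore has the form
$$
\mathbf C^{t+1}=\mathbf W^t(\mathbf C^t-\eta\,\mathbf G^t).\tag{1}
$$
Here $\mathbf W^t$ is the mixing matrix. Row $\mathbf g_i^t$ of $\mathbf G^t$ is the stochastic gradient of client $i$ if $i\in A_t$, and is zero otherwise. The final personalization phase of FedSPD plays no role in the theorem.

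Let $\mathcal H_t$ contain everything determined before the samples of round $t$ are drawn, including $A_t$. Put
$$
\mathbf m_i^t=\mathbb E[\mathbf g_i^t\mid\mathcal H_t],\qquad \mathbf M^t=\mathbb E[\mathbf G^t\mid\mathcal H_t],\qquad \Gamma_t=\mathbb E\|\mathbf M^t\|_N^2 .
$$

## 5 Convergence Analysis

We first list the assumptions and then state the results. The proofs are in Appendix A.

**Assumptions.**

**Assumption 1.** (Risk) *The function $f$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$.*

**Assumption 2.** (Gradients) *In every round, each active client satisfies $\mathbb E[\|\mathbf g_i^t-\mathbf m_i^t\|^2\mid\mathcal H_t]\le v^2$, and*
$$
\frac1n\,\mathbb E\sum_{i\in A_t}\|\mathbf m_i^t-\nabla f(\mathbf c_i^t)\|^2\le B^2 .
$$

**Assumption 3.** (Mixing) *Every $\mathbf W^t$ is doubly stochastic. There are $p\in(0,1]$ and an integer $\beta\ge1$ such that, whenever $s$ is a multiple of $\beta$,*
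$$
\mathbb E\|\mathbf W^{s+\beta-1}\cdots\mathbf W^s\mathbf C^s-\bar{\mathbf C}^s\|_N^2\le(1-p)D_s .
$$

Assumption 1 is LYJ's Assumption 5.1. Their Assumptions 5.3 and 5.5, unbiasedness and bounded variance, are the case $B=0$ of Assumption 2. We allow $B>0$ in order to cover clustering mistakes as well.

Assumption 3 is their Assumption 5.7, together with the double stochasticity on which their proof rests (their Lemma A.1). Plain neighborhood averaging is doubly stochastic on a complete graph, and Metropolis weights are doubly stochastic on any graph. We do not need their Assumptions 5.2, 5.4 and 5.6, which bound the risk, the gradients and the cluster error.

**Results.** The first estimate describes the progress of the average model in one round.

**Theorem 1.** (Descent) *If $\eta\le1/(4L)$, then*
$$
d_{t+1}\le\Big(1-\frac{\gamma\mu}{4}\Big)d_t-\gamma e_t-\frac{\eta}{4L}\Gamma_t+\eta LD_t+\gamma^2v^2+\frac{5\gamma B^2}{\mu}.\tag{2}
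$$

The consensus distance need not contract in every round, but it stays below a sequence that does.

**Theorem 2.** (Consensus) *Let $\rho=p/(4\beta)$, and define*
$$
V_0=D_0,\qquad V_{t+1}=(1-\rho)V_t+4\eta^2\Big(\frac{\Gamma_t}{\rho}+qv^2\Big).\tag{3}
$$
*Then $D_t\le2V_t$ for all $t$.*

Adding $q/2$ times (3) to (2) eliminates both $\Gamma_t$ and $D_t$, and gives the rate.

**Theorem 3.** (Convergence rate) *Let $0<\eta\le qp/(32\beta L)$. Put $\theta=\gamma\mu/4$, $r_t=(1-\theta)^{-(t+1)}$ and $R_T=\sum_{t=0}^Tr_t$. For every $T\ge0$,*
$$
4\sum_{t=0}^T\frac{r_t}{R_T}e_t+\mu d_{T+1}\le\frac{\mu\Delta}{\exp(\theta(T+1))-1}+12\gamma v^2+\frac{20B^2}{\mu}.\tag{4}
$$
*In particular, given $\epsilon>0$, choose the constant learning rate for which $\gamma=\frac1{32}\min\{\epsilon/v^2,\ q^2p/(\beta L)\}$. Then the left side of (4) is at most $\epsilon+20B^2/\mu$ whenever*
$$
T\ge128\max\Big\{\frac{v^2}{\mu\epsilon},\ \frac{L\beta}{\mu pq^2}\Big\}\ln\Big(1+\frac{2\mu\Delta}{\epsilon}\Big).\tag{5}
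$$

The statement of LYJ has two more parameters: a gradient bound $\sigma>0$, and a bound $\epsilon_N\in[0,n)$ on the expected number of active clients that use data from a wrong cluster. Their iteration count is $\tilde{\mathcal O}(T_\star)$, where
$$
T_\star=\frac{\sqrt{L+\mu}}{\mu\sqrt\epsilon}\big(\sigma+\sqrt q\,v\big)+\frac{L\beta n^{3/2}}{\mu p\sqrt N(n-\epsilon_N)}\ln\frac1\epsilon+v^2\,\frac{n^2+L^2\epsilon_N^2+\epsilon_N(S-1)}{\mu n^2\epsilon}.
$$

**Corollary 4.** (Theorem 5.11 of LYJ) *Let $B=0$ and $0<\epsilon\le1/3$. With the learning rate and weights of Theorem 3,*
$$
\Big[1+\frac{n-\epsilon_N}{n}\eta L\Big]\sum_{t=0}^T\frac{r_t}{R_T}\big(\mathbb Ef(\bar{\mathbf c}^t)-f(\mathbf c^\star)\big)+\mu\,\mathbb E\|\bar{\mathbf c}^{T+1}-\mathbf c^\star\|^2\le\epsilon\tag{6}
$$
*for every $T\ge128\,K\,T_\star\ln(1+2\mu\Delta/\epsilon)$. Here $K=1$ if $\epsilon\le q^4p^2\sigma^2/(\beta^2L)$, and $K=q^{-5/2}$ otherwise.*

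Theorem 3 also covers the case where only correctly clustered samples are unbiased. As in LYJ's appendix, suppose that a mistaken client uses a stochastic gradient of another cluster's risk $F_k$, and include the index $k$ in $\mathcal H_t$. Its bias is $\nabla F_k-\nabla f$, which has norm at most $2\sigma$ under their gradient bound. We may then take $B^2=4\sigma^2\epsilon_N/n$. After the same number of rounds, the error is at most
$$
\epsilon+\frac{80\,\sigma^2\epsilon_N}{\mu n}.
$$

## 6 Counterexamples

We now show that neither the term $B^2/\mu$ nor the dependence of $K$ on $q$ can be removed. A strongly convex function has unbounded gradients, so we read LYJ's gradient bound as applying on the region visited by the iterates.

### 6.1 Effect of Clustering Mistakes

Take two clusters, a complete graph with an even number $N\ge4$ of clients, and the loss $\frac12(x-\xi)^2$ on a data point $\xi$. In cluster 1, $\xi=1$ with probability $0.9$ and $\xi=-1$ otherwise. Cluster 2 is its mirror image. Thus $L=\mu=1$, and the optimal centers are $\pm0.8$. Give each client ten points from each cluster, in exactly these proportions. Initialize its two models at $1$ and $-1$, and label its data by Step 4.

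Every point equal to $1$ goes to the first model, and every point equal to $-1$ goes to the second. All gradients vanish, so the models never move. This is true under the selection rule of Step 1, and also if a uniformly random half of the clients is active. For every learning rate and every $t$,
$$
\mu d_t=0.04=B^2/\mu,\qquad\text{where } B=|\nabla f(1)|=0.2 .
$$

Samples from the true clusters give unbiased, bounded gradients, and the risks are at least $0.18$. Assumption 3 holds with $\beta=1$ and some $p>0$. LYJ's cluster-error assumption holds with $\delta=1.6$ and $\alpha_0=3/8$, and only a tenth of the samples are misassigned. Yet (6) fails for all $\epsilon<0.04$. Unbiasedness on correctly clustered samples is therefore not enough.

The original proof bounds the contribution of the mistaken clients using Young's inequality. It then omits the resulting factors $1+\alpha$ and $1+\alpha^{-1}$, which is where this floor is lost.

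### 6.2 Effect of the Active Fraction

Let $f(x)=1+x^2/2$, use exact gradients, and start every client at $1$. In each round, a uniformly random pair of clients takes a step and averages. We may take $L=\mu=\sigma=v=1$, $\epsilon_N=0$, $n=2$ and $\beta=1$.

Averaging clients $i$ and $j$ lowers $\sum_k(x_k-\bar x)^2$ by $(x_i-x_j)^2/2$. The mean of this decrease over all pairs is $\sum_k(x_k-\bar x)^2/(N-1)$, so $p=1/(N-1)$. At $\epsilon=1/4$, this gives $T_\star=\mathcal O(\sqrt N)$.

For any learning rate in LYJ's range $0<\eta<1$, all models stay in $[0,1]$. After $T+1$ rounds, at least $N-2(T+1)$ of them still equal $1$. Hence $d_{T+1}\le1/4$ forces $T+1\ge N/4$, and $K$ must grow at least like $q^{-1/2}$. We do not claim that our exponent $5/2$ is optimal.

The original proof misses this dependence because it moves the network average by $\eta/n$ times the sum of the gradients. By (1), the factor is $\eta/N$.

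## 7 Conclusion

The convergence of FedSPD follows from a descent inequality, a midpoint bound on disagreement, and a telescoping sum. The same argument quantifies the cost of clustering mistakes. The midpoint bound uses no convexity of the risk, so it may also be useful for other methods whose communication pattern depends on the training history.

## Appendix A: Proof of the Theorems

Multiplication by a doubly stochastic matrix preserves the average of the rows and fixes any matrix with identical rows. By Jensen's inequality, it does not increase $\|\cdot\|_N$.

### A.1 Proof of Theorem 1

Fix points $\mathbf x,\mathbf y$, and let $\mathbf a=\nabla f(\mathbf x)$ and $\mathbf z=\mathbf c^\star+\mathbf a/L$. Smoothness and convexity give
$$
f(\mathbf y)\le f(\mathbf x)+\langle\mathbf a,\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2,
$$
$$
f(\mathbf x)+\langle\mathbf a,\mathbf z-\mathbf x\rangle\le f(\mathbf z)\le f(\mathbf c^\star)+\frac{\|\mathbf a\|^2}{2L}.
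$$
Add these and write $h=f-f(\mathbf c^\star)$ to get
$$
2\langle\mathbf a,\mathbf y-\mathbf c^\star\rangle\ge2h(\mathbf y)+\frac{\|\mathbf a\|^2}{L}-L\|\mathbf x-\mathbf y\|^2 .
$$
Now let $\mathbf m=\mathbf a+\mathbf b$ for an arbitrary vector $\mathbf b$. We have
$$
\|\mathbf a\|^2\ge\tfrac12\|\mathbf m\|^2-\|\mathbf b\|^2,\qquad
2\langle\mathbf b,\mathbf y-\mathbf c^\star\rangle\ge-\tfrac\mu4\|\mathbf y-\mathbf c^\star\|^2-\tfrac4\mu\|\mathbf b\|^2 .
$$
Since $h(\mathbf y)\ge\frac\mu2\|\mathbf y-\mathbf c^\star\|^2$ and $\mu\le L$, it follows that
$$
2\langle\mathbf m,\mathbf y-\mathbf c^\star\rangle\ge h(\mathbf y)+\frac\mu4\|\mathbf y-\mathbf c^\star\|^2+\frac{\|\mathbf m\|^2}{2L}-L\|\mathbf x-\mathbf y\|^2-\frac5\mu\|\mathbf b\|^2.\tag{7}
$$

By (1), $\bar{\mathbf c}^{t+1}=\bar{\mathbf c}^t-\frac\eta N\sum_{i\in A_t}\mathbf g_i^t$. By Cauchy–Schwarz, this step has conditional variance at most $\gamma^2v^2$, and its conditional mean has squared norm at most $\eta^2\|\mathbf M^t\|_N^2$. Hence
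$$
d_{t+1}\le d_t-\frac\eta N\,\mathbb E\sum_{i\in A_t}2\langle\mathbf m_i^t,\bar{\mathbf c}^t-\mathbf c^\star\rangle+\eta^2\Gamma_t+\gamma^2v^2 .
$$
Apply (7) to each of the $n$ summands, with $\mathbf x=\mathbf c_i^t$, $\mathbf y=\bar{\mathbf c}^t$ and $\mathbf m=\mathbf m_i^t$. The coefficient of $\Gamma_t$ becomes $\eta^2-\eta/(2L)\le-\eta/(4L)$, which gives (2). ∎

### A.2 Proof of Theorem 2

Let $s$ be a multiple of $\beta$ with $D_s\le V_s$, as holds for $s=0$. We show that $D_t\le2V_t$ for $s\le t\le s+\beta$, and that $D_{s+\beta}\le V_{s+\beta}$. The theorem then follows by induction on the blocks.

Let $\mathbf P=\mathbf I-\frac1N\mathbf 1\mathbf 1^\top$. This orthogonal projection commutes with every $\mathbf W^t$, and $\mathbf P\mathbf C^t=\mathbf C^t-\bar{\mathbf C}^t$. Starting from $\mathbf U^s=\mathbf Y^s=\mathbf P\mathbf C^s$, and using the same $\mathbf W^t$ and $\mathbf G^t$ as in (1), define
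$$
\mathbf U^{t+1}=\mathbf W^t\mathbf U^t,\qquad\mathbf Y^{t+1}=\mathbf W^t(\mathbf Y^t-2\eta\,\mathbf P\mathbf G^t).
$$
By linearity, $\mathbf P\mathbf C^t=\frac12(\mathbf U^t+\mathbf Y^t)$. With $u_t=\mathbb E\|\mathbf U^t\|_N^2$ and $y_t=\mathbb E\|\mathbf Y^t\|_N^2$, we therefore have
$$
D_t\le\tfrac12(u_t+y_t).\tag{8}
$$

The first process only mixes. Thus $u_t\le D_s$, and Assumption 3 gives $u_{s+\beta}\le(1-p)D_s$.

For the second process, first discard $\mathbf W^t$, which does not increase the norm. Then condition on $\mathcal H_t$, which determines $\mathbf Y^t$, and apply Young's inequality:
$$
y_{t+1}\le\mathbb E\|\mathbf Y^t-2\eta\,\mathbf P\mathbf M^t\|_N^2+4\eta^2qv^2\le\frac{y_t}{1-\rho}+4\eta^2\Big(\frac{\Gamma_t}\rho+qv^2\Big).
$$
Comparing with (3), induction on $t$ gives $y_t\le(1-\rho)^{-2(t-s)}V_t$. Equation (3) also gives $D_s\le V_s\le(1-\rho)^{-(t-s)}V_t$. Since $(1-\rho)^{2\beta}\ge1-2\beta\rho=1-p/2$,
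$$
\max\{D_s,\,y_t\}\le\frac{V_t}{1-p/2}\qquad(s\le t\le s+\beta).
$$
Now (8) yields $D_t\le2V_t$ throughout the block. At the end of the block it yields
$$
D_{s+\beta}\le\frac{(1-p)+1}{2}\cdot\frac{V_{s+\beta}}{1-p/2}=V_{s+\beta}.\qquad∎
$$

### A.3 Proof of Theorem 3

The condition on the learning rate says that $\eta\le q\rho/(8L)$. Together with Theorem 2, it implies
$$
\frac q2\cdot\frac{4\eta^2}{\rho}\le\frac\eta{4L},\qquad\eta LD_t\le\frac\rho2\cdot\frac q2V_t,\qquad\theta\le\frac\rho{32}.
$$
Let $\Psi_t=d_t+\frac q2V_t$ and $\nu=3\gamma v^2+5B^2/\mu$. Adding $q/2$ times (3) to (2) and using these three bounds, we get
$$
\Psi_{t+1}\le(1-\theta)\Psi_t-\gamma e_t+\gamma\nu .
$$
Multiply by $r_t$ and sum over $0\le t\le T$. Since $(1-\theta)r_t=r_{t-1}$ and $r_{-1}=1$, the sum telescopes:
$$
\gamma\sum_{t=0}^Tr_te_t+r_T\Psi_{T+1}\le\Psi_0+\gamma\nu R_T .
$$
Divide by $\gamma R_T/4=\theta R_T/\mu=(r_T-1)/\mu$. The bounds $\Psi_{T+1}\ge d_{T+1}$, $\Psi_0\le\Delta$ and $r_T\ge\exp(\theta(T+1))$ then give (4).

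For the stated choice of $\gamma$, condition (5) says that $\theta T\ge\ln(1+2\mu\Delta/\epsilon)$. Each of the first two terms on the right of (4) is then at most $\epsilon/2$. ∎

### A.4 Proof of Corollary 4

The bracket in (6) is at most $2$, so it suffices to show that the maximum in (5) is at most $KT_\star$.

The third term of $T_\star$ is at least $v^2/(\mu\epsilon)$. The second is at least $\sqrt q\,L\beta/(\mu p)=q^{5/2}\cdot L\beta/(\mu pq^2)$, so $K=q^{-5/2}$ always suffices. If $\epsilon\le q^4p^2\sigma^2/(\beta^2L)$, then the first term is at least $\sigma\sqrt L/(\mu\sqrt\epsilon)\ge L\beta/(\mu pq^2)$, so $K=1$ suffices. ∎

Our weights also match the conventions of LYJ. Their Lemma A.3 asks for $16\beta/p$-slowly increasing weights, meaning $1\le r_{t+1}/r_t\le1+p/(32\beta)$. This holds because $\theta\le p/(128\beta)$. Their theorem starts the sum $R_T$ at $t=1$, while their appendix starts it at $t=0$. For $T\ge1$ the two sums differ by a factor of at most $2$, so the factor $4$ in (4) covers both.
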